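\documentclass[10pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}\quad}

\title{A Short Proof of Smith-Consistency\\ for Democratic Budgeting with Affordable Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A society that votes on its budget chooses among exponentially many sets of items. Shapiro and Talmon showed that an algorithm which compares only individual items nevertheless finds a budget in the Smith set, and hence finds the Condorcet-winning budget if there is one. We give a short, self-contained proof of their theorem. It rests on one observation: the items of any Smith budget, together with the items that form Smith budgets on their own, beat all other items by a majority.

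The proof covers rankings with or without ties, and every way of breaking ties in the algorithm. It assumes that no single item costs more than the budget limit. The original proof uses this assumption tacitly, and we show that the statement is false without it. Discarding such items beforehand makes the algorithm Smith-consistent for all nonnegative costs.
\end{abstract}

\section{Introduction}

In participatory budgeting, voters state their preferences over items, but the decision to be made is a whole budget. Majority rule thus operates at two levels: among the items, which are few, and among the feasible budgets, which may be exponentially many. The Smith-consistent budgeting algorithm (SBA) of Shapiro and Talmon~\cite{st} works at the first level. It ranks the items by repeatedly removing the Schwartz set, and then funds them in this order. Their main theorem~\cite[Theorem~1]{st} is a guarantee at the second level: the result lies in the Smith set of all feasible budgets.

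Here we give a simpler proof of this theorem. Rather than comparing the output with each rival budget, we start from the Smith set and read off a set of items that beat all the others. SBA handles these items first, and by the time it is done with them it has already funded an entire Smith budget.

Both proofs need each item, taken alone, to fit within the budget limit. This condition is not stated in~\cite{st}, and we show by example that it cannot be dropped. It can always be arranged, as an item that violates it belongs to no feasible budget. We first treat votes that are rankings. We then observe that the same proof handles rankings with ties, and that a further extension to partial orders, asserted in a remark in~\cite{st}, is false under the definition used there.

\subsection{Related Work}

The model, the algorithm, and the theorem are due to Shapiro and Talmon~\cite{st}, who build on Fishburn's majority committees~\cite{fishburn}; see~\cite{azizshah,survey} for surveys of participatory budgeting. Theirs is the only earlier proof we know of. It (1) characterizes Smith budgets by paths of weak domination; (2) introduces a weak majority graph on the items; (3) lifts paths in this graph to paths of budgets, in three lemmas; and (4) finds a path from the output to each rival, by an exchange argument and a case analysis on Schwartz components. We keep two of its ideas: using one-item budgets to link the two levels, and the fact that no budget dominates its supersets. We need no paths and no weak majority graph, and a single set of items takes the place of steps (1)--(4).

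Sets of candidates that beat all outsiders are classical~\cite{smith}. In multiwinner elections they are called strongly Gehrlein-stable committees~\cite{gehrlein,aziz}. Our only lemma is a form of the folklore fact that the Schwartz set~\cite{schwartz} is contained in the Smith set, and we include its proof.

\section{Preliminaries}\label{section:preliminaries}

All graphs below are finite, directed, and asymmetric: there are no loops, and at most one of $(x,y)$ and $(y,x)$ is an arc. An arc \emph{enters} a vertex set $X$ if it goes from a vertex outside $X$ to a vertex in $X$. \emph{Minimal} and \emph{maximal} refer to inclusion.

\begin{definition}
A minimal nonempty vertex set that no arc enters is called a \emph{Schwartz component}. The vertices that lie in such components form the \emph{Schwartz set}.
\end{definition}

\begin{definition}
A vertex set is \emph{dominant} if each of its vertices has an arc to each vertex outside it. The smallest nonempty dominant set is the \emph{Smith set}.
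\end{definition}

The Smith set is well defined because any two dominant sets $X$ and $Y$ are nested: vertices $x\in X\setminus Y$ and $y\in Y\setminus X$ would have arcs to each other.

\section{The Basic Model}

We work in the model of~\cite{st}. There is a finite set $\mathcal P$ of \emph{items} with nonnegative costs, a \emph{budget limit} $\ell\ge 0$, and a profile of \emph{votes}, each a linear order of $\mathcal P$. Subsets of $\mathcal P$ are called \emph{budgets}, and those of total cost at most $\ell$ are \emph{feasible}. An item $b$ is \emph{affordable} if $\{b\}$ is feasible. The input also contains the previous budget $B_{-1}$, which serves only to break ties.

\subsection{Smith Budgets}

\begin{definition}[Prefers, dominates]\label{def:prefers}
A vote \emph{prefers} a budget $A$ to a budget $B$ if $A\not\subseteq B$ and the vote ranks every item of $A\setminus B$ strictly above every item of $B\setminus A$. If more than half of the votes do so, then $A$ \emph{dominates} $B$.
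\end{definition}

This is the minmax comparison of~\cite[Definitions 4 and 5]{st}, written without positions. No vote prefers each of two budgets to the other, so domination is asymmetric.

\begin{definition}[Majority graph, budgets graph]
An item $b$ \emph{beats} an item $x$ if more than half of the votes rank $b$ strictly above $x$. The \emph{majority graph} has the items as vertices, with an arc from each item to those it beats. The \emph{budgets graph} has the feasible budgets as vertices, with an arc from each budget to those it dominates.
\end{definition}

A \emph{Smith budget} is a member of the Smith set of the budgets graph, and an algorithm is \emph{Smith-consistent} if it returns only Smith budgets. A \emph{Condorcet-winning budget} is a feasible budget that dominates every other one. If it exists then it is the only Smith budget, so a Smith-consistent algorithm returns it.

\subsection{The Algorithm}

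SBA~\cite[Algorithm~1]{st} runs two procedures.

\mypara{Ranking}
Start with the majority graph. In round $i=1,2,\dots$, let $C_i$ be the Schwartz set of the remaining graph, and delete its vertices. This yields an ordered partition $C_1\succ\dots\succ C_z$ of $\mathcal P$.

\mypara{Pruning}
Start with $B=\emptyset$. In round $i=1,\dots,z$, add to $B$ a maximal subset of $C_i$ that keeps $B$ feasible. Then return $B$.

\smallskip
Among the maximal subsets, Shapiro and Talmon take one closest to $B_{-1}$. We allow any choice.

\subsection{SBA is Smith-consistent for Affordable Items}

\begin{lemma}[Dominant sets come first]\label{lemma:first}
If $T$ is dominant in the majority graph, then $T=C_1\cup\dots\cup C_k$ for some $k\ge 0$.
\end{lemma}

\begin{proof}
Consider a round of Ranking in which some $t\in T$ remains, and suppose that a Schwartz component $X$ of the remaining graph contains an item $x\notin T$. As $t$ beats $x$, also $t\in X$. In this graph no arc enters $X$ or $T$, so none enters $X\cap T$. But $X\cap T$ contains $t$ and not $x$, contradicting the minimality of $X$. Hence Ranking deletes only items of $T$ for as long as any remain.
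\end{proof}

\begin{theorem}[Shapiro and Talmon]\label{theorem:main}
If every item is affordable, then SBA returns a Smith budget, whichever maximal subsets it chooses.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the set of Smith budgets, fix any $A\in\mathcal S$, and put
\[
  T \;=\; A\,\cup\,\bigl\{\,b\in\mathcal P : \{b\}\in\mathcal S\,\bigr\}.
\]
Let $t\in T$ and $x\notin T$. One of $A$ and $\{t\}$ is a Smith budget that contains $t$ and not $x$. It dominates $\{x\}$, which is feasible and not in $\mathcal S$, so $t$ beats $x$. Thus $T$ is dominant, and by Lemma~\ref{lemma:first} Pruning goes through $T$ before it considers any other item.

It follows that the output $B$ contains a Smith budget. Indeed, if Pruning selects some $b\in T\setminus A$, then $\{b\}$ is one. Otherwise it selects only items of $A$ while going through $T$. Since $A$ is feasible, every item of $A$ then fits in its round, and maximality gives $A\subseteq B$.

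A Smith budget dominates every feasible budget outside $\mathcal S$, but none of its own supersets. Hence $B\in\mathcal S$.
\end{proof}

For efficiency we let Pruning choose greedily, as suggested in~\cite{st}: it scans $C_i$, starting with the items of $B_{-1}$, and takes each item that still fits.

\begin{corollary}\label{corollary:poly}
Discarding the unaffordable items and then running SBA with greedy choices takes polynomial time, and returns a Smith budget on every input of the basic model.
\end{corollary}

\begin{proof}
A discarded item is in no feasible budget, so the budgets graph is unchanged. An item skipped by a scan cannot fit later, so the chosen subsets are maximal and Theorem~\ref{theorem:main} applies. Ranking has at most $|\mathcal P|$ rounds. Each takes polynomial time, since the Schwartz components are the strongly connected components that no arc enters.
\end{proof}

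\subsection{Unaffordable Items}

The proof in~\cite{st} uses affordability in its Lemma~2, where a path of items is turned into a path of one-item budgets. These are vertices of the budgets graph only if they are feasible. No proof can avoid the issue.

\begin{example}
Let $\cost(a)=\cost(b)=1$, $\cost(c)=2$, $\ell=1$, and $B_{-1}=\{b\}$, with the three votes
\[
  a\succ b\succ c,\qquad b\succ c\succ a,\qquad c\succ a\succ b.
\]
The feasible budgets are $\emptyset$, $\{a\}$, and $\{b\}$. As $a$ beats $b$, the budget $\{a\}$ is Condorcet-winning. The majority graph is a cycle, however, so $C_1=\{a,b,c\}$ and SBA returns the previous budget $\{b\}$. Once $c$ is discarded, SBA returns $\{a\}$.
\end{example}

\section{Ties and Partial Orders}\label{section:partial}

Nothing above uses that the votes are linear. Theorem~\ref{theorem:main} and Corollary~\ref{corollary:poly} therefore hold, with the same proofs, when the votes are arbitrary strict partial orders and budgets are compared by Definition~\ref{def:prefers}. For rankings with ties, this is exactly the extension to ordered partitions in~\cite[Section~4]{st}.

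For general partial orders, \cite[Definition~9]{st} adopts a more permissive comparison. There, a vote prefers $A$ to $B$ if each item of $B\setminus A$ is below some item of $A\setminus B$ and above none. A remark after that definition asserts, without a full proof, that the theorem carries over. This fails even for affordable items.

\begin{example}\label{example:partial}
Let $\cost(a)=\cost(b)=1$, $\cost(c)=2$, $\ell=2$, and $B_{-1}=\{c\}$. There are two votes: one states only $a\succ c$, and the other only $b\succ c$. Under the permissive comparison, both prefer $\{a,b\}$ to each of $\emptyset$, $\{a\}$, $\{b\}$, and $\{c\}$, so $\{a,b\}$ is Condorcet-winning. No item beats another, so $C_1=\{a,b,c\}$ and SBA returns the previous budget $\{c\}$.
\end{example}

\section{Discussion}

For affordable items, we derived the Smith-consistency of SBA from a single dominant set of items. We close with two consequences of the proof, under the same assumption, and a question.

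\mypara{Other Ranking Procedures}
Schwartz sets matter only through Lemma~\ref{lemma:first}, so any ranking that lists dominant sets first would do. One may simply sort the items by the number of items they beat. Indeed, a member of a dominant set $T$ beats at least $|\mathcal P\setminus T|$ items, while a nonmember beats fewer. This count is known from committee elections~\cite{barbera,aziz}.

\mypara{Other Constraints}
Costs matter only in that subsets of feasible budgets are feasible. Theorem~\ref{theorem:main} thus holds for every family of feasible budgets that is closed under subsets and contains all one-item budgets. This allows, e.g., limits on several resources or mutually exclusive items.

\mypara{Other Set Extensions}
Example~\ref{example:partial} shows that SBA is unsuited to the permissive comparison of partial orders. We leave open whether some other polynomial-time algorithm is Smith-consistent for it.

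\end{document}
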